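# A Hybrid Algorithm That Is Optimal up to a Constant for Every Linear Jacobian Structure with a Generic Known Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Jacobian of a nonlinear system at its solution is nonsingular and is known to lie in $A_0+\mathcal L$, where $\mathcal L$ is an arbitrary linear space of matrices. We attach to $\mathcal L$ an integer $h$, computable from matrix ranks. We give a hybrid finite difference/secant algorithm whose efficiency, the logarithm of its local order per function evaluation, is at least $\log(h+1)/(3h)$. For $A_0$ outside a proper algebraic set, we prove that no method based on function values has worst-case efficiency above $K\log(h+1)/h$ on $C^2$ systems, even with unlimited memory and randomization. Here $K$ is a large constant, independent of the dimension and of $\mathcal L$. For symmetric structures and symmetric positive definite $A_0$, the optimal efficiency is asymptotic to $(\log h)/h$.

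## 1. Introduction

We wish to solve $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$, using only values of $F$. The Jacobian is nonsingular at the solution $x^*$, and we know that

$$F'(x^*)\in A_0+\mathcal L, \tag{1.1}$$

where $A_0$ is a given matrix and $\mathcal L$ is a given linear space of matrices. Sparsity, symmetry, Toeplitz form, repeated entries, and their combinations are all of this kind. Hypotheses like (1.1) underlie the secant theory of Dennis and Walker [8]. We ask how fast the error can decrease per evaluation of $F$.

For sparse Jacobians, Curtis, Powell, and Reid [6] save evaluations by grouping columns, and Coleman and Moré [5] find the groups by graph coloring. Newsam and Ramsdell [14] need only as many differences as there are entries in the longest row. Schubert's update [15] uses one evaluation per step. Dennis and Li [7] combine the two approaches, applying differences to some columns and Schubert's update to the rest. They prove superlinear convergence, but do not determine the best division of the work, or whether some unrelated method could do much better.

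Brent, Winograd, and Wolfe [3] bound the order of all iterations for a scalar equation. For systems, Brent [2] computes the efficiencies of particular methods. More recent work treats linear problems. Dereziński, Epperly, and Meyer [9] show that an unstructured linear system can require $n$ matrix-vector products when the transpose is unavailable. Halikias and Townsend [11] and Amsel et al. [1] study recovery and approximation in linear families of matrices. Musco and Ramesh [13] nearly determine the cost of approximation for each sparsity pattern, and ask for a parameter that governs general linear families. These recovery results allow products with the transpose, which values of $F$ do not supply. Moreover, solving a system can be far cheaper than recovering its Jacobian.

The following parameter governs our problem.

*Definition 1.1.* For a matrix $V$ with $j$ columns, let $\mathcal L(V)=\{L\in\mathcal L:LV=0\}$. Put

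$$q_j(\mathcal L)=\min_V\dim\mathcal L(V),\qquad d_j=q_{j-1}-q_j,\qquad h(\mathcal L)=\min_{j\ge1}\,(j+d_j).$$

We call a matrix *generic* if its entries are algebraically independent over the data already chosen. A Gaussian matrix is generic with probability one. A generic $V$ attains $q_j$, so $h$ is found by rank computations, and it is unchanged when $\mathcal L$ is complexified. For generic vectors, $d_j=\dim\mathcal L(v_1,\dots,v_{j-1})v_j$. Hence $d_1\ge d_2\ge\cdots$.

For a sparsity pattern, $d_j$ counts the rows with at least $j$ entries. Thus the arrowhead pattern

$$\begin{pmatrix}\times&\times&\times&\times&\times\\ \times&\times&0&0&0\\ \times&0&\times&0&0\\ \times&0&0&\times&0\\ \times&0&0&0&\times\end{pmatrix}$$

has $h=4$ for every $n\ge3$, although recovering the Jacobian takes $n$ differences.

*Definition 1.2.* A *method* produces points $x^1,x^2,\dots$, each a Borel function of a random seed and of the values of $F$ at the earlier points. Put $e_k=\min_{i\le k}\|x^i-x^*\|$. A run has *order at least* $\omega$ if $e_k\le\exp(-c\,\omega^k)$ for some $c>0$ and all large $k$.

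*Definition 1.3.* Let $A_0$ be nonsingular. For small $\eta>0$, let $\mathcal F_\eta$ consist of the $C^2$ maps $F$ such that $F(x)-A_0x$ and its first two derivatives are bounded by $\eta$, and whose unique root satisfies (1.1). The *optimal efficiency* $E(\mathcal L,A_0)$ is the supremum of $\log\omega$ over those $\omega$ for which, for some $\eta$, some method has order at least $\omega$ with probability at least $1/2$ on each $F\in\mathcal F_\eta$.

Our main result is that, for every $\mathcal L$ and every $A_0$ outside a proper algebraic set depending on $\mathcal L$,

$$\frac{\log(h+1)}{3h}\le E(\mathcal L,A_0)\le K\,\frac{\log(h+1)}{h}, \tag{1.2}$$

with an absolute constant $K$. The left inequality comes from a hybrid algorithm in the spirit of [7], except that it divides the range of the Jacobian rather than its columns. The algorithm works because its iteration matrix is nearly nilpotent. For the right inequality, we show that any faster method forces a similar nilpotency with fewer directions, and that this is algebraically impossible.

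Section 2 describes the algorithm. Section 3 contains the algebraic argument, and Section 4 applies it to arbitrary methods. Vector norms are Euclidean, and matrix norms are Frobenius norms.

## 2. The Algorithm and Its Order

We begin with an argument of Flanders [10], which is used throughout.

**LEMMA 2.1.** *If $M(t)$ is a smooth curve of matrices with $\operatorname{rank}M(t)\le\operatorname{rank}M(0)$, then $M'(0)$ maps $\ker M(0)$ into $\operatorname{range}M(0)$. In particular:*

(a) *If the largest rank in a linear space $\mathcal M$ is $r$, then $\mathcal MN\subset U$ for some subspaces with $\operatorname{codim}N=\dim U=r$.*

(b) *For generic $V=(v_1,\dots,v_j)$, every member of $\mathcal L(V)$ has its range in the $d_j$-dimensional space $U=\mathcal L(v_1,\dots,v_{j-1})v_j$.*

*Proof.* Choose bases with $M(0)=\operatorname{diag}(I,0)$. The minor obtained by bordering $I$ with row $i$ and column $l$ is $tM'(0)_{il}+O(t^2)$, and it vanishes. This proves the first assertion. For (a), use $L_0+tL$ with $L_0$ of rank $r$. For (b), use the maps $L\mapsto L(v_j+tw)$ on $\mathcal L(v_1,\dots,v_{j-1})$, with $w$ arbitrary. □

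Fix $j$ with $j+d_j=h$, and take $V$ and $U$ as in (b). Let $\Pi$ be the orthogonal projector onto $U^\perp$.

**ALGORITHM 2.2.** Fix an integer $k\ge1$. At a point $x$ with $\tau=\|F(x)\|\ne0$, let $\Delta(W)$ have the columns $(F(x+\tau w)-F(x))/\tau$, where $w$ runs through the columns of $W$. One cycle consists of these steps:

1. Choose $B\in A_0+\mathcal L$ to minimize $\|BV-\Delta(V)\|$.
2. Let the columns of $D$ be an orthonormal basis of $\ker\Pi B$, and put $Y=(I-\Pi)\Delta(D)$.
3. Set $\bar B=\Pi B+YD^\top$.
4. Perform $2k$ steps $x\leftarrow x-\bar B^{-1}F(x)$.

Step 3 is the least change in $\Pi B$ that satisfies the secant equations $\bar BD=Y$.

**THEOREM 2.3.** *Let $F'$ be Lipschitz near a root $x^*$, and let $F'(x^*)$ be nonsingular and satisfy (1.1). If $e=\|x-x^*\|$ is small, then a cycle is well defined, uses $h+2k$ evaluations, and ends with error $O(e^{k+1})$. Hence, for every nonsingular $A_0$,*

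$$E(\mathcal L,A_0)\ge\frac{\log(k+1)}{h+2k}. \tag{2.1}$$

*Proof.* Write $A=F'(x^*)$. For bounded $W$ we have $\Delta(W)=AW+O(e)$. Since $A$ competes in step 1, $(B-A)V=O(e)$. By Lemma 2.1(b), $\Pi L$ is a linear function of $LV$ for $L\in\mathcal L$. Therefore $\Pi B=\Pi A+O(e)$.

It follows that $\Pi B$ has rank $n-d_j$, with its nonzero singular values bounded below. So $D$ has $d_j$ columns, which gives the evaluation count. Also $\Pi AD=O(e)$, so $Y=AD+O(e)$. The two terms of $\bar B$ have orthogonal ranges and orthogonal row spaces, and hence $\bar B^{-1}$ is bounded. Now

$$I-\bar B^{-1}A=N+O(e),\qquad N=-\bar B^{-1}(I-\Pi)A(I-DD^\top).$$

Since $\bar B^{-1}U=\operatorname{range}D$, we have $N^2=0$. Each iteration in step 4 multiplies the error vector by $N+O(e)$, so each pair multiplies it by $O(e)$. The estimates are uniform on $\mathcal F_\eta$ for small $\eta$, and starting from $x=0$ gives (2.1). □

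## 3. An Analysis of Nilpotent Limits

After differences along the columns of $V$, the undetermined part of the Jacobian lies in $\mathcal L(V)$. A method may use directions whose components have very different sizes, so we must also consider limits of these spaces, as is done for the border rank of tensors. In this section scalars are complex, and $T\ge1$ is an integer.

*Definition 3.1.* A *$T$-limit* of a space $\mathcal M$ of $n\times n$ matrices is a limit, in a Grassmannian, of spaces $\mathcal M(V_k)$, where each $V_k$ has $T$ columns. We say that $\mathcal NG$ is *nilpotent* if all sufficiently long products of matrices $LG$, $L\in\mathcal N$, vanish. Products of length $n$ then vanish. We call $\mathcal M$ *$T$-tame* if for every matrix $G$ there is a $T$-limit $\mathcal N$ with $\mathcal NG$ nilpotent.

The $T$-limits form a projective algebraic set. Passing to subsequences shows that every subspace of a $T$-tame space is $T$-tame. We shall prove that tameness implies $h=O(T)$.

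*Definition 3.2.* The space $\mathcal M$ has *width at most* $R$ if $\mathcal MN\subset U$ for subspaces with $\operatorname{codim}N\le R$ and $\dim U\le R$. A subspace $\mathcal K\subset\mathcal M$ is *$(t,s)$-large* if

$$q_j(\mathcal K)\ge q_{j+t}(\mathcal M)-s\quad\text{for all }j\ge0 .$$

A subspace of codimension at most $s$ is $(0,s)$-large, and $\mathcal M(V)$ is $(t,0)$-large if $V$ has $t$ columns. The parameters add along chains of subspaces. Largeness passes to limits, since $\dim\mathcal K(V)$ is upper semicontinuous in $\mathcal K$. In particular, $T$-limits are $(T,0)$-large.

We use standard dimension theory [12], including the following facts. A constructible set that projects onto an affine space has a holomorphic section over some open set. If an algebraic cone has codimension $c$, then its preimage under a linear map has codimension at most $c$. The dimension of the intersection of such a cone with a variable subspace is upper semicontinuous.

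We also use Whitney's theorem [17]. A complex algebraic variety has a finite stratification into manifolds with this property: if points $\xi_k$ of one stratum converge to $\xi$, then every limit of their tangent spaces contains the tangent space at $\xi$ of the stratum through $\xi$.

**LEMMA 3.3.** *Let $\mathcal M$ be $T$-tame, of width at most $R$, and let $\mathcal G$ be an affine space of matrices. There are a subspace $\mathcal K\subset\mathcal M$, a local complex submanifold $\Gamma\subset\mathcal G$ of codimension at most $TR$, and a holomorphic family of $T$-limits $\mathcal N_G\subset\mathcal K$, $G\in\Gamma$, such that $\mathcal N_GG$ is nilpotent and $\dim\mathcal K/\mathcal N_G\le TR$.*

*Proof.* Take $N$ and $U$ from Definition 3.2. The space $\mathcal M(V)$ has codimension at most $TR$ in

$$\{L\in\mathcal M:\operatorname{range}LV\subset U\}.$$

The latter space depends only on $V$ modulo $N$. These spaces and their limits therefore form an algebraic family of dimension at most $TR$. Every $T$-limit lies, with codimension at most $TR$, in a member $\mathcal K$ of this family.

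By tameness, the triples $(G,\mathcal N,\mathcal K)$ of this kind with $\mathcal NG$ nilpotent project onto $\mathcal G$. Take a local holomorphic section, and let $\Gamma$ be a fiber of $G\mapsto\mathcal K$ near a point where this map has maximal rank. □

**LEMMA 3.4.** *A $T$-tame space of width at most $R$, where $R\ge T$, has a $(T,1)$-large subspace of width at most $6\sqrt{TR}$.*

*Proof.* Apply Lemma 3.3 with $\mathcal G$ the space of all matrices. Fix $G_0\in\Gamma$, put $\mathcal N=\mathcal N_{G_0}$, and let $L_1,L_2\in\mathcal N$. The conditions $L_1,L_2\in\mathcal N_G$ amount to at most $2TR$ holomorphic equations on $\Gamma$, and they hold at $G_0$. Thus the algebraic cone

$$\mathcal C=\{G:\operatorname{span}(L_1,L_2)G\text{ is nilpotent}\}$$

has codimension at most $3TR$.

Let $a$ be the largest integer such that $[L_1Z,L_2Z]$ has rank $2a$ for some $n\times a$ matrix $Z$. Let $\Phi$ be a left inverse of $[L_1Z,L_2Z]$. For $a\times a$ matrices $G_1,G_2$, put $G=Z[G_1,G_2]\Phi$. Then $GL_iZ=ZG_i$. So $G\in\mathcal C$ implies that $G_1$ and $G_2$ are strictly triangular with respect to a common flag. Such pairs have dimension at most $3a(a-1)/2$, in a space of dimension $2a^2$. Hence $a^2/2\le3TR$.

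Work modulo the range of $[L_1Z,L_2Z]$. By the maximality of $a$, the vectors $L_1z$ and $L_2z$ are dependent for every $z$. If $L_1$ has rank at least two in the quotient, write $L_2z=\lambda(z)L_1z$ wherever $L_1z\ne0$. Comparing $z$, $z'$ and $z+z'$ when $L_1z$ and $L_1z'$ are independent shows that $\lambda$ is constant. In either case, some nontrivial combination of the original $L_1,L_2$ has rank at most $2a+1\le6\sqrt{TR}$.

The cone of matrices in $\mathcal N$ of rank at most $6\sqrt{TR}$ thus meets every two-dimensional subspace nontrivially. It therefore has a component of codimension at most one. Choose a smooth point $L_0$ of maximal rank on that component. The tangent space at $L_0$ is $(T,1)$-large, and by Lemma 2.1 it maps $\ker L_0$ into $\operatorname{range}L_0$. □

Repeating Lemma 3.4 would lose a factor $\log\log n$. The next lemma, which bounds dimension in terms of width, allows us to avoid this loss.

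**LEMMA 3.5.** *Let $\mathcal M$ be $T$-tame, of width at most $R$, where $R\ge T$. If $q_{35T}(\mathcal M)=0$, then $q_{13T}(\mathcal M)\le4071R^2$.*

*Proof.* Separate changes of basis in the domain and range preserve tameness and the numbers $q_j$. After such changes, and after passing to a subspace of codimension at most $R^2$, we may assume that every $L\in\mathcal M$ has the form

$$L=\begin{pmatrix}0&X\\Y&0\end{pmatrix},$$

where $X$ has at most $R$ rows and $Y$ has at most $R$ columns. Put $m=13T$. Since the $d_j$ are nonincreasing, $q_m\le22(q_{m-T}-q_m)$. It is therefore enough to derive a contradiction from

$$q_{m-T}-q_m>185R^2. \tag{3.1}$$

Fix a generic $n\times m$ matrix $Z$, with row blocks $Z_1,Z_2$. For an $m\times m$ matrix $P$, we claim:

$$\text{if $\mathcal H$ is $(t,185R^2)$-large and $\mathcal HZP=0$, then }\operatorname{rank}P<t+T. \tag{3.2}$$

Otherwise there is a matrix $P'$ with $m-t-T$ columns such that $[P,P']$ has rank $m$. Then $\mathcal H(ZP')\subset\mathcal M(Z)$, which gives $q_{m-T}-185R^2\le q_m$, contrary to (3.1).

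*Step 1.* We show that the algebraic cone

$$\mathcal S=\big\{\Psi\in\mathbb C^{T\times n}:\ \{L\in\mathcal M:\Psi L=0\}\text{ is $(T,5TR)$-large}\big\}$$

has codimension at most $2T^2$.

Let $\Phi=[\Phi_1,\Phi_2]$ be any $m\times n$ matrix. Apply Lemma 3.3 to the matrices $G=\operatorname{diag}(Z_1\Phi_1,H)$, with $H$ arbitrary. The quadratic form

$$Q_H(L)=\tfrac12\operatorname{tr}(LG)^2=\operatorname{tr}(YZ_1\Phi_1XH)$$

vanishes on $\mathcal N_G$ for $G\in\Gamma$. So it has rank at most $2TR$ on $\mathcal K$.

Choose a point of $\Gamma$ where this rank is maximal, and let $\mathcal K'\subset\mathcal K$ be the radical of the form there. Then $\mathcal K'$ is $(T,2TR)$-large. Since $Q_H$ is linear in $H$, Lemma 2.1 shows that $Q_{\dot H}$ vanishes on $\mathcal K'$ for every $\dot H$ tangent to $\Gamma$. Consequently, all the matrices $YZ_1\Phi_1X$, $L\in\mathcal K'$, lie in one space $\mathcal E$ of dimension at most $TR$.

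Fix $L^0\in\mathcal K'$, with blocks $X^0,Y^0$. Choose $\Omega$ with $m$ columns so that $P=\Phi_1X^0\Omega$ has the same rank as $\Phi_1X^0$. If $L\in\mathcal K'$ and $\Phi_1X\Omega=0$, then comparing $L+L^0$ with $L^0$ gives $YZ_1P\in\mathcal E\Omega$. Thus the conditions

$$\Phi_1X\Omega=0,\qquad YZ_1P=0,\qquad XZ_2=0$$

define a subspace of $\mathcal K'$ of codimension at most $m^2+TR+mR$. On this subspace $LZP=0$. Since $3TR+m^2+mR\le185R^2$, (3.2) gives $\operatorname{rank}\Phi_1X^0<2T$.

This holds for every $L^0\in\mathcal K'$. By Lemma 2.1(a), there is a space $\Lambda$ of row vectors, of codimension at most $2T$ in $\mathbb C^m$, such that all the rows

$$\lambda\Phi L=[\lambda\Phi_2Y,\ \lambda\Phi_1X],\qquad\lambda\in\Lambda,\ L\in\mathcal K',$$

lie in one space of dimension at most $R+2T$. If the $T$ rows of $\Theta$ belong to $\Lambda$, then $\Theta\Phi L=0$ imposes at most $3TR$ conditions on $\mathcal K'$. Hence $\Theta\Phi\in\mathcal S$.

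For each $\Phi$, therefore, the matrices $\Theta$ of rank $T$ with $\Theta\Phi\in\mathcal S$ form a nonempty set of codimension at most $2T^2$. For each $\Theta$ of rank $T$, the map $\Phi\mapsto\Theta\Phi$ is a linear surjection. Counting the pairs $(\Theta,\Phi)$ in both ways gives $\operatorname{codim}\mathcal S\le2T^2$. We now replace $\mathcal S$ by an irreducible component of largest dimension.

*Step 2.* Let $\Xi\subset\mathcal M^*$ be the irreducible cone obtained as the closure of the functionals

$$L\mapsto\operatorname{tr}(\Psi LV),\qquad\Psi\in\mathcal S,\ V\in\mathbb C^{n\times T}.$$

For fixed $V$ and unrestricted $\Psi$, these functionals fill the annihilator $\mathcal M(V)^\perp$. So $\Xi$ meets $\mathcal M(V)^\perp$ in codimension at most $2T^2$. By semicontinuity, the same holds in $\mathcal N^\perp$ for every $T$-limit $\mathcal N$.

Given $\Phi\in\mathbb C^{m\times n}$, choose a $T$-limit with $\mathcal NZ\Phi$ nilpotent. The nondegenerate form $\operatorname{tr}M^2$ vanishes on $\Phi\mathcal NZ$, so this space has dimension at most $m^2/2$. Define

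$$\xi_{\Phi,P}(L)=\operatorname{tr}(\Phi LZP).$$

The matrices $P$ with $\xi_{\Phi,P}\in\mathcal N^\perp$ form a space of dimension at least $m^2/2$. Those with $\xi_{\Phi,P}\in\Xi$ therefore have dimension at least

$$m^2/2-2T^2>6Tm.$$

Matrices of rank less than $3T$ have dimension less than $6Tm$. Thus every $\Phi$ admits a $P$ of rank at least $3T$ with $\xi_{\Phi,P}\in\Xi$. On some open set of matrices $\Phi$, choose $P=P(\Phi)$ holomorphically. Shrink this set so that $\xi_{\Phi,P(\Phi)}$ stays in one Whitney stratum of $\Xi$, and fix a $\Phi$ in it.

Approach $\xi_{\Phi,P}$ by general points $L\mapsto\operatorname{tr}(\Psi_kLV_k)$ of $\Xi$. By generic smoothness, the tangent spaces at these points consist of functionals

$$\operatorname{tr}(\dot\Psi LV_k)+\operatorname{tr}(\Psi_kL\dot V).$$

These vanish on $\{L:LV_k=0,\ \Psi_kL=0\}$, which is $(2T,5TR)$-large. Let $\mathcal H$ be a subsequential limit of these spaces. By Whitney's theorem, the derivative of $\xi_{\Phi,P(\Phi)}$ vanishes on $\mathcal H$:

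$$\operatorname{tr}(\dot\Phi LZP)+\operatorname{tr}(\Phi LZ\dot P)=0\qquad\text{for all }\dot\Phi\text{ and all }L\in\mathcal H.$$

Hence $LZP=0$ on $\{L\in\mathcal H:\Phi LZ=0\}$, which is $(2T,5TR+m^2)$-large. By (3.2), $\operatorname{rank}P<3T$. This is the required contradiction. □

**THEOREM 3.6.** *There is an absolute constant $K_0\ge1$ such that every $T$-tame space $\mathcal L$ satisfies $h(\mathcal L)\le K_0T$.*

*Proof.* Let $\mathcal M_0$ be a complement in $\mathcal L$ of $\mathcal L(V)$, where $V$ is generic with $35T$ columns. Then $q_{35T}(\mathcal M_0)=0$, and

$$T\,d_{35T}(\mathcal L)\le q_{34T}(\mathcal L)-q_{35T}(\mathcal L)\le q_{34T}(\mathcal M_0).$$

It suffices to prove that $q_{34T}(\mathcal M_0)=O(T^2)$.

Let $\mathcal M\subset\mathcal M_0$ have width at most $xT$, with $x\ge1$. Three applications of Lemma 3.4 give a $(3T,3)$-large subspace of width at most $36x^{1/8}T$. Lemma 3.5 then yields

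$$q_{16T}(\mathcal M)\le\gamma x^{1/4}T^2, \tag{3.3}$$

where $\gamma\ge1$ is absolute. If $V$ is generic with $17T$ columns, Lemma 2.1(b) shows that the members of $\mathcal M(V)$ have their ranges in one space of dimension

$$d_{17T}\le q_{16T}/T\le\gamma x^{1/4}T.$$

We now halve the width while almost preserving $q_{34T}$. Let $p=\lfloor\sqrt x\rfloor$, and take jointly generic matrices $W,V_1,\dots,V_{p+1}$, each with $17T$ columns. The spaces $\mathcal P_i=\mathcal M(V_i,W)$ have dimension $q_{34T}(\mathcal M)$ and all lie in $\mathcal M(W)$. So for some $0\le i\le p$, adding $\mathcal P_{i+1}$ to $\mathcal P_1+\dots+\mathcal P_i$ raises the dimension by at most $q_{17T}(\mathcal M)/(p+1)$. Put

$$\mathcal M'=\mathcal M(V_1)+\dots+\mathcal M(V_i).$$

The matrix $(V_{i+1},W)$ is generic for $\mathcal M'$, and

$$\mathcal M'(V_{i+1},W)\supset\mathcal P_{i+1}\cap(\mathcal P_1+\dots+\mathcal P_i).$$

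By (3.3), therefore,

$$q_{34T}(\mathcal M')\ge q_{34T}(\mathcal M)-\gamma x^{-1/4}T^2. \tag{3.4}$$

The width of $\mathcal M'$ is at most $\gamma x^{3/4}T$, which is at most $xT/2$ when $x\ge x_0=(2\gamma)^4$.

Begin with $\mathcal M_0$ and $x=2^lx_0\ge n$, and repeat this construction $l$ times. The losses in (3.4) form a geometric series with sum $O(T^2)$. By (3.3) with $x=x_0$, the last space has $q_{34T}=O(T^2)$. □

## 4. Bounds on Local Convergence

Scalars are real again. We first need a quantitative form of Lemma 2.1. It rests on the inequality of Carbery and Wright [4]: a nonzero polynomial $f$ of degree at most $r$ in standard Gaussian variables satisfies

$$\Pr\{|f|\le\alpha(\mathbb Ef^2)^{1/2}\}\le Cr\alpha^{1/r},$$

with $C$ absolute.

**LEMMA 4.1.** *Let $M(g)$ have $n$ rows and almost surely have rank $n$, its entries being polynomials of degree at most $n$ in a standard Gaussian vector $g$. For $0<\delta<1$, the following holds with probability at least $1-C\delta^c$, where $C,c>0$ depend only on $n$. For every direction $e$ and every $u\in\ker M(g)$, there is a $u'$ with*

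$$\partial_eM(g)\,u=M(g)u',\qquad\|u'\|\le\delta^{-1}\|e\|\,\|u\|.$$

*Proof.* Let $\mu(g)$ be the vector of $n\times n$ minors, scaled so that $\mathbb E\|\mu\|^2=1$. Its degree is at most $n^2$, so expansion in Hermite polynomials gives $\mathbb E\|\mu'\|^2\le n^2$. The Carbery–Wright and Markov inequalities give $\|\mu\|^2\ge\delta$ and $\|\mu'\|^2\le1/\delta$ with the stated probability.

The ratio $\|\mu'\|/\|\mu\|$ is unchanged by a constant invertible factor on the left of $M$, or a constant orthogonal factor on the right. We may therefore assume that $M=[I,0]$ at the sampled point. Each entry of the second block of $\partial_eM$ is then, up to sign, the derivative of a different minor. Take $u'=(\partial_eM\,u,0)$. □

The next two results assume that $A_0$ is nonsingular, that $T\ge1$, and that

$$\text{no real $T$-limit $\mathcal N$ of $\mathcal L$ has $\mathcal NA_0^{-1}$ nilpotent.} \tag{4.1}$$

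Their constants $C,c>0$ may depend on $\mathcal L$, $A_0$ and $T$. These constants will not enter the bound on the order. The Gaussian conditioning used below is familiar from matrix-vector lower bounds; see [16].

**LEMMA 4.2.** *Assume (4.1). Let $A_1$ be sufficiently near $A_0$, and let $0<\delta<1$. Put $A=A_1+\delta L$ and $s=A^{-1}b$, where $L\in\mathcal L$ and $b\in\mathbb R^n$ are independent and standard Gaussian. An algorithm is given $A_1,\delta,b$, obtains $T$ adaptively chosen products $Av_1,\dots,Av_T$, and returns $\hat s$. Then*

$$\Pr\{\|\hat s-s\|\le\delta^{2T+4}\}\le C\delta^c .$$

*Proof.* We may fix the random seed and assume that $\delta$ is small. There are $c_0>0$ and a compact neighborhood $\mathcal O$ of $A_0$, consisting of nonsingular matrices, with the following property. For every $A\in\mathcal O$ and every $V$ with $T$ columns, some $L_0,\dots,L_T\in\mathcal L(V)$ of norm at most one satisfy

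$$\|L_TA^{-1}\cdots L_1A^{-1}L_0\|\ge c_0. \tag{4.2}$$

Otherwise a convergent subsequence would violate (4.1). Our random $A$ lies in $\mathcal O$ with probability at least $1-C\delta$.

Put $\varepsilon=\delta^{2T+2}$ and $\mathcal L_t=\mathcal L(v_1,\dots,v_t)$, and define

$$M_t:\mathcal L_t\times\mathbb R^n\to\mathbb R^n,\qquad M_t(H,w)=Hs+\varepsilon w .$$

Condition on $b$ and the first $t$ products, where $t<T$. This fixes $\mathcal L_{t+1}$ and the component of $L$ orthogonal to $\mathcal L_t$. The component of $L$ in $\mathcal L_t$ is still standard Gaussian. The entries of $\det(A)M_{t+1}$ are polynomials of degree at most $n$ in that component, so Lemma 4.1 applies. The scalar factor $\det A$ does not affect its conclusion.

The derivative of $s$ in a direction $H\in\mathcal L_t$ is $-\delta A^{-1}Hs$. Thus, except with probability $C\delta^c$, every $u=(L',w)\in\ker M_{t+1}$ and $H\in\mathcal L_t$ admit a $u'$ with

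$$L'A^{-1}Hs=M_{t+1}u',\qquad\|u'\|\le\delta^{-2}\|H\|\,\|u\|. \tag{4.3}$$

Next fix $L$, and apply Lemma 4.1 to $M_0$ as a function of $b$. Except with probability $C\delta^c$, every $u=(L',w)\in\ker M_0$ and $y\in\mathbb R^n$ admit a $u'$ with

$$L'y=M_0u',\qquad\|u'\|\le\delta^{-1}\|Ay\|\,\|u\|. \tag{4.4}$$

Assume that $A\in\mathcal O$, that (4.3) holds for all $t<T$, and that (4.4) holds. We claim that

$$\|L's\|>\varepsilon\quad\text{for some }L'\in\mathcal L_T\text{ with }\|L'\|=1. \tag{4.5}$$

Suppose not, and take $L_0,\dots,L_T\in\mathcal L_T$ as in (4.2). Each pair $(L_i,-L_is/\varepsilon)$ has norm at most two and lies in the kernel of every $M_t$. For a unit vector $y$, put $y_0=L_0y$ and $y_{t+1}=L_{t+1}A^{-1}y_t$. By (4.4), $y_0=M_0u_0$ with $\|u_0\|\le C/\delta$. If $y_t=M_tu_t$ with $u_t=(H,w)$, then (4.3) gives

$$y_{t+1}=L_{t+1}A^{-1}Hs+\varepsilon L_{t+1}A^{-1}w=M_{t+1}u_{t+1},\qquad\|u_{t+1}\|\le C\delta^{-2}\|u_t\|.$$

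Since (4.5) fails, $\|y_T\|\le2\varepsilon\|u_T\|\le C\delta$. As $y$ was arbitrary, this contradicts (4.2) and proves the claim.

Finally, if (4.5) holds and $\|\hat s-s\|\le\varepsilon\delta^2$, then

$$\max_{L'\in\mathcal L_T,\ \|L'\|=1}\|L'\hat s\|>\varepsilon/2,\qquad\|A\hat s-b\|\le C\varepsilon\delta^2 .$$

Condition on $b$ and all $T$ products, which decides the first inequality. When it holds, some component of $A\hat s-b$ is Gaussian with standard deviation at least $\delta\varepsilon/2$. The second inequality then has conditional probability at most $C\delta$. □

We now place a fresh problem of this kind in each of a sequence of nested balls. As in [3], the principle is to alter the function without changing the values already used.

**THEOREM 4.3.** *If (4.1) holds, then $E(\mathcal L,A_0)\le T^{-1}\log(4T+11)$. Without (4.1), one still has $E(\mathcal L,A_0)\le\log4$.*

*Proof.* Fix a method and $\eta>0$. Let $\chi$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. For small $\rho_0>0$, put $\rho_{k+1}=\rho_k^{4T+11}$. Take independent standard Gaussian $L_k\in\mathcal L$ and $b_k\in\mathbb R^n$. Starting from $F_0(x)=A_0x$ and $z_0=0$, define

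$$F_{k+1}(x)=F_k(x)+\chi\Big(\frac{x-z_k}{\rho_k}\Big)\big[\rho_k^2L_k(x-z_k)-\rho_k^3b_k\big],$$

$$A_{k+1}=A_k+\rho_k^2L_k,\qquad z_{k+1}=z_k+\rho_k^3A_{k+1}^{-1}b_k .$$

Let $\Omega_k$ be the closed ball with center $z_k$ and radius $\rho_k$. Suppose that, at every stage so far,

$$\|L_k\|,\ \|b_k\|\le\rho_k^{-1/2}. \tag{4.6}$$

Then $A_{k+1}$ stays near $A_0$, and $\Omega_{k+1}$ lies within distance $\rho_k/2$ of $z_k$. Also $F_{k+1}(x)=A_{k+1}(x-z_{k+1})$ on $\Omega_{k+1}$, and $\|F_{k+1}-F_k\|_{C^2}\le C\rho_k^{1/2}$.

If (4.6) holds for all $k$, then $F_k$ converges in $C^2$ to a map $F$. It has the root $x^*=\lim z_k$, and $F'(x^*)=\lim A_k\in A_0+\mathcal L$. Thus $F\in\mathcal F_\eta$ if $\rho_0$ is small enough. Moreover, $F=F_k$ outside $\Omega_k$.

Simulate the method by answering evaluations $kT+1,\dots,(k+1)T$ with $F_{k+1}$. Say that stage $k$ succeeds if (4.6) holds and these $T$ points avoid $\Omega_{k+1}$. Condition on the seed and on the data of the earlier stages, assumed successful. Each answer in stage $k$ can be computed from $b_k$ and one product with $A_{k+1}$. Also, $x\in\Omega_{k+1}$ means that

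$$\|\rho_k^{-3}(x-z_k)-A_{k+1}^{-1}b_k\|\le(\rho_k^2)^{2T+4}.$$

By Lemma 4.2 with $\delta=\rho_k^2$, and a Gaussian tail bound for (4.6), stage $k$ fails with probability at most $C\rho_k^c$. For small $\rho_0$, all stages succeed with probability at least $3/4$.

In that event the simulation is the actual run on $F$, and

$$e_{kT}\ge\tfrac12\rho_k=\tfrac12\rho_0^{(4T+11)^k}\qquad(k\ge1).$$

By Fubini's theorem, there is one $F\in\mathcal F_\eta$ for which these inequalities hold with probability greater than $1/2$ over the seed. They exclude every order above $(4T+11)^{1/T}$.

For the second assertion, use one evaluation per stage, $L_k=0$, and $\rho_{k+1}=\rho_k^4$. The point evaluated in stage $k$ is then independent of $b_k$, so it lies in $\Omega_{k+1}$ with probability $O(\rho_k)$. The rest of the proof is unchanged. □

**THEOREM 4.4.** *There is an absolute constant $K$ with the following property. For every $n$ and every linear space $\mathcal L\subset\mathbb R^{n\times n}$, there is a proper algebraic subset of $\mathbb R^{n\times n}$ such that every $A_0$ outside it is nonsingular and satisfies*

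$$\frac{\log(h+1)}{3h}\le E(\mathcal L,A_0)\le K\,\frac{\log(h+1)}{h},\qquad h=h(\mathcal L).$$

*Algorithm 2.2 with $k=h$ achieves the lower bound.*

*Proof.* The lower bound is (2.1). If $h\le K_0$, the upper bound follows from $E\le\log4$.

Otherwise, let $T$ be the largest integer with $K_0T<h$, so that $h/(2K_0)\le T\le h$. Consider the complex matrices $G$ for which $\mathcal NG$ is nilpotent for some $T$-limit $\mathcal N$ of the complexification of $\mathcal L$. They form an algebraic set, because the set of $T$-limits is projective. By Theorem 3.6 this set is proper.

The complexification of a real $T$-limit is a complex $T$-limit. So (4.1) holds for all real $A_0$ outside a proper algebraic set, in which we include the singular matrices. Theorem 4.3 now gives

$$E\le\frac{2K_0\log(4h+11)}{h}\le\frac{8K_0\log(h+1)}{h}.\qquad\square$$

For symmetric structures we obtain the sharp asymptotic constant, with positive definiteness in place of genericity.

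**COROLLARY 4.5.** *If $\mathcal L$ consists of symmetric matrices and $A_0$ is symmetric positive definite, then*

$$E(\mathcal L,A_0)=(1+o(1))\frac{\log h}{h}\qquad(h\to\infty),$$

*uniformly in $n$, $\mathcal L$ and $A_0$.*

*Proof.* Take $T=h-2$. If $q_T=0$, then $d_{T+1}=0$ and $h\le T+1$, which is false. So every real $T$-limit contains a nonzero symmetric $L$. The matrix $LA_0^{-1}$ is similar to the nonzero symmetric matrix $A_0^{-1/2}LA_0^{-1/2}$, and hence is not nilpotent. Theorem 4.3 gives the upper bound, and (2.1) with $k=\lceil h/\log h\rceil$ gives the lower bound. □

We close with three comments on the scope of Theorem 4.4. The exceptional set cannot be omitted. If $n$ is even and $\mathcal L$ consists of the matrices supported in the lower left $n/2\times n/2$ block, then $h=n/2+1$. Yet for $A_0=I$, pairs of steps $x\leftarrow x-F(x)$ converge quadratically, because $L^2=0$ on $\mathcal L$.

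Next, the structure is prescribed at the solution only. Prescribing it at every point is a different problem, and for some $\mathcal L$, such as the skew-symmetric matrices, it forces $F$ to be affine.

Finally, the constant $K$ produced by the proof is very large, and we have not tried to reduce it.
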